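# Base-Guarded Query Answering with Transitive Closure: A Proof by Gluing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Amarilli, Benedikt, Bourhis, and Vanden Boom on guarded negation constraints in which some relations are transitive closures of others. It states that if these relations are never used as guards, then entailment of unions of conjunctive queries, over all finite and infinite models, is decidable in 2EXPTIME. The earlier proofs use tree decompositions and two-way alternating tree automata. We give a short, self-contained proof that uses neither. It rests on one lemma: if two transitive structures have a small overlap and satisfy the same small conjunctive queries there, then gluing them gives no new answers to such queries on either side. The algorithm is an elimination procedure on finite structures, and it also yields the known coNP bound in data complexity. Finally, a direct reduction gives both bounds for linear orders, when the constraints and the query are base-covered.

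## 1. Introduction

In *query answering*, we are given a finite set of facts, some logical constraints, and a query. We must decide whether the query holds in every extension of the facts that satisfies the constraints. A standard way to make this decidable is *guardedness*. For instance, the *guarded negation fragment* (GNF) of Bárány, ten Cate, and Segoufin (2015) permits negation only next to an atom that contains all free variables of the negated formula. It can express conjunctive queries and frontier-guarded existential rules.

GNF cannot say that a relation is transitive, that it is the transitive closure of another relation, or that it is a linear order. Amarilli, Benedikt, Bourhis, and Vanden Boom (2018) imposed these requirements on a set of *distinguished* relations, calling the other relations *base* relations. Their main theorem is that query answering with transitive closure is in 2EXPTIME when no distinguished relation is used as a guard. This paper gives an elementary proof of that theorem.

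### 1.1 State of the Art

We start with the existing proofs. Amarilli et al. (2018) obtain countable tree-like models from a bisimulation game, an unravelling, and the Löwenheim–Skolem theorem for fixpoint logic. They encode these models as binary trees and build two-way alternating parity automata by induction on the formula. The construction converts to one-way automata (Vardi, 1998), and then converts back by a localization theorem, so that nested negations do not stack exponentials. Their data complexity bound needs a further composition argument using pebble games. Their result on linear orders needs a second unravelling and an analysis of approximate order axioms.

Jung, Lutz, Martel, and Schneider (2018) proved the same complexity bounds for the unary negation fragment with regular path expressions, also using tree-like models and automata. Figueira, Figueira, and Nakamura (2026) proved that satisfiability is in 2EXPTIME for GNF with a guarded transitive closure operator, a more expressive logic than the one treated here. They reduce to unary negation, use a bounded treewidth property, and compile a checker on tree decompositions into a two-way alternating automaton. This streamlines an earlier chain of reductions by Figueira and Figueira (2025).

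We next list the ideas that we borrow.

- Our normal form is in the style of Scott (1962).
- Building models from finitely many pieces is the mosaic method (Németi, 1995). Deleting pieces whose requirements cannot be met, with a reachability check for paths, is due to Pratt (1979).
- The closest precedent for our gluing step is in the study of universal structures with forbidden patterns (Cherlin, Shelah, & Shi, 1999). In particular, Hubička and Nešetřil (2009) amalgamate structures that agree on which rooted pieces of the forbidden patterns they contain. Their "witnesses" play the role of our contexts.
- Related summaries of the surroundings of a tuple appear in the composition argument of Amarilli et al. (2018), in the query splitting of Jung et al. (2018), and in the "declarations" that Danielski and Kieroński (2019) use for unary negation with transitivity.

### 1.2 Contributions

The bounds that we prove are due to Amarilli et al. (2018). Our contribution is the proofs.

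- We prove the 2EXPTIME bound for transitive closure at full strength: base-guarded GNF constraints, any union of conjunctive queries, unbounded arity, equality, and any number of distinguished relations. No outside result is used.

  The central observation is that when a path crosses between two glued transitive structures, it can be cut at their common elements. Describing the pieces then takes more binary atoms, but *no more quantified variables*. So one exponential family of queries carries all the information needed for gluing. The same algorithm handles transitive relations and gives the coNP bound in data complexity.

- We derive the bounds for linear orders, with base-covered constraints and queries, from the result on transitive closure. The only outside result used is that partial orders extend to linear orders.

We do not revisit their lower bounds, their undecidability results, or their polynomial-time data complexity bound for base-covered rules with transitivity.

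### 1.3 Organization

Section 2 defines the problems and gives a normal form. Section 3 treats transitive closure and transitivity, and Section 4 treats linear orders.

## 2. Preliminaries

A signature $\sigma=\sigma_{\mathcal B}\cup\sigma_{\mathcal D}$ consists of *base* relations of any arity and binary *distinguished* relations. It is part of the input, with arities written in unary. Formulas may use equality but have no constants.

A *structure* is a set of elements, possibly empty or infinite, together with a set of facts on these elements. We view a set of facts as a structure on the elements that it mentions. We write $A\subseteq B$ if every element and every fact of $A$ belongs to $B$, so $A$ need not be an induced substructure. The *size* $|A|$ is the number of elements plus the number of base facts.

A formula is *positive* if it is built from atoms and $\top$ using $\wedge$, $\vee$, and $\exists$. Positive formulas are preserved by homomorphisms, and in particular when passing from $A$ to $B\supseteq A$. A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, possibly with free variables. A *match* of a CQ is an assignment of all its variables that makes its atoms true. A *UCQ* is a disjunction of CQs without free variables.

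### 2.1 Problems Considered

The input consists of a finite set of facts $\mathcal F_0$, a finite set of sentences $\Sigma$ (identified with their conjunction), and a UCQ $Q$. A *counterexample* is a finite or infinite structure $M\supseteq\mathcal F_0$ that satisfies $\Sigma\wedge\neg Q$. Each of the following problems asks whether there is no counterexample of the stated kind.

- $\mathsf{QAtc}$: each distinguished relation, written $R^+$, is the transitive closure of an associated binary base relation $R$.
- $\mathsf{QAtr}$: each distinguished relation is transitive.
- $\mathsf{QAlin}$: each distinguished relation is a strict linear order on the elements.

In the setting of $\mathsf{QAtc}$, we call a structure *exact* if each $R^+$ is the transitive closure of $R$. We call it *closed* if each $R^+$ is merely a transitive relation containing $R$. The *closure* $\mathrm{cl}(A)$ is obtained by replacing each $R^+$ with the transitive closure of $R\cup R^+$. It has the same elements and base facts as $A$. A homomorphism from $A$ to a closed structure is also a homomorphism from $\mathrm{cl}(A)$ to that structure.

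### 2.2 Guarded Logics

A *base-guard* is a base atom, an equality, or $\top$. The logic $\mathsf{BaseGNF}$ is built from atoms using $\wedge$, $\vee$, $\exists$, and negations of the form $\alpha\wedge\neg\psi$, where $\alpha$ is a base-guard containing every free variable of $\psi$. The guard $\top$ serves only to negate sentences, and we leave it implicit.

This logic covers the *base-frontier-guarded* existential rules. These are the sentences $\forall\vec x\,(\beta\to\exists\vec y\,\eta)$, where $\beta$ and $\eta$ are conjunctions of atoms and some base-guard $\alpha$ in $\beta$ contains their shared variables. Such a sentence can be written as $\neg\exists\vec x\,(\beta\wedge\alpha\wedge\neg\exists\vec y\,\eta)$.

A $\mathsf{BaseGNF}$ formula is in $\mathsf{BaseCovGNF}$ if each distinguished atom under an odd number of negations is conjoined with a base-guard containing its variables. A UCQ is *base-covered* if each distinguished atom has such a guard in its own disjunct.

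Amarilli et al. (2018) require every element to occur in a fact. To recover this convention, add to $\Sigma$ the sentence $\neg\exists x\,(x=x\wedge\neg\,\mathrm{occ}(x))$, where $\mathrm{occ}(x)$ is the positive formula saying that $x$ occurs at some position of some relation. This sentence has polynomial size and is in $\mathsf{BaseCovGNF}$, so all our results also hold under their convention.

### 2.3 Normal Form

From now on, a *rule* is a sentence $\forall\vec x\,(\alpha(\vec x)\to\theta(\vec x))$, where $\alpha$ is a base-guard whose variables are exactly $\vec x$, and the *head* $\theta$ is positive.

**Proposition 2.1.** *Given $\Sigma$ in $\mathsf{BaseGNF}$ and a UCQ $Q$, we can compute in polynomial time a set $\Gamma$ of rules and a positive sentence $\chi$, using additional base relations, with the following property. For every $\mathcal F_0$ over $\sigma$, $\mathsf{QAtc}(\mathcal F_0,\Sigma,Q)$ fails iff some exact $M\supseteq\mathcal F_0$ satisfies $\Gamma\wedge\neg\chi$.*

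*Proof.* For each subformula $\gamma(\vec x)=\alpha\wedge\neg\psi$ of $\Sigma$, introduce a base relation $N_\gamma$. For any subformula $\varphi$, let $\varphi^*$ be the positive formula obtained by replacing each outermost such $\gamma$ with $\alpha\wedge N_\gamma(\vec x)$. Let $\Gamma$ consist of $\top\to\Sigma^*$ and, for each $\gamma$, the rule
$$\forall\vec x\,\big(\alpha\to N_\gamma(\vec x)\vee\psi^*\big).$$
Let
$$\chi\;=\;Q\vee\bigvee_\gamma\exists\vec x\,\big(N_\gamma(\vec x)\wedge\psi^*\big).$$

Given an exact counterexample, interpret each $N_\gamma$ as the set of tuples satisfying $\gamma$. Each $\varphi^*$ is then equivalent to $\varphi$, so $\Gamma\wedge\neg\chi$ holds.

Conversely, in a model of $\Gamma\wedge\neg\chi$, a tuple satisfying $\alpha$ satisfies exactly one of $N_\gamma$ and $\psi^*$. By induction on $\varphi$, each $\varphi^*$ is again equivalent to $\varphi$. Hence $\Sigma\wedge\neg Q$ holds. ∎

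## 3. Decidability Results for Transitivity

We first state the main theorem and describe the algorithm. We then prove the proposition on which its correctness depends.

### 3.1 Deciding QAtc Using Mosaics

**Theorem 3.1** (Amarilli et al., 2018, Theorem 3.1). *Given a finite set of facts $\mathcal F_0$, constraints $\Sigma$ in $\mathsf{BaseGNF}$, and a UCQ $Q$, the problem $\mathsf{QAtc}(\mathcal F_0,\Sigma,Q)$ is in 2EXPTIME. This includes the case of base-frontier-guarded existential rules.*

Fix $\Gamma$ and $\chi$ from Proposition 2.1. Let $n\ge2$ be the total size of $\Gamma$, $\chi$, and their signature. In this section, a *tuple* has length at most $n$. It may be empty or have repeated entries.

**Definition 3.2.** A *test* is a CQ with at most $n$ free variables, at most $n$ quantified variables, and at most $n$ atoms that are base atoms or equalities. It may have any number of distinguished atoms.

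We write $(A,\vec a)\equiv(B,\vec b)$ if $\vec a$ in $A$ and $\vec b$ in $B$ have the same length and satisfy the same tests. We write $A\preceq B$ if $A\subseteq B$ and $(A,\vec a)\equiv(B,\vec a)$ for every tuple $\vec a$ of $A$.

The relation $\preceq$ is transitive. By moving disjunctions outwards, we see that $\chi$ and each rule head are equivalent to disjunctions of tests.

On $2n$ variables there are at most $(n+1)(2n)^n$ base atoms and equalities, and at most $4n^3$ distinguished atoms. So the number $t$ of tests is $2^{O(n^3)}$, up to renaming variables and reordering or repeating atoms. Put
$$s(\ell)=\ell+2nt\,(\ell+1)^n .$$

**Definition 3.3.** A *mosaic* is a pair $(K,A)$ of finite structures such that $K\subseteq A$, the structure $A$ is closed, and $|A|\le s(|K|)$. We call $K$ the *core* and $A$ the *context*. The mosaic is *small* if $|K|\le3n$.

We will assemble a model from cores. The context need not satisfy the rules. Its purpose is to bound the tests that the tuples of the core can satisfy in the finished model.

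**Example 3.4.** Let $\chi=\exists x\,R^+(x,x)$. The cores $K=\{R(a,c),R(c,b)\}$ and $K'=\{R(b,d),R(d,a)\}$ are acyclic, but their union is not. Suppose that their contexts satisfy $(A,ab)\equiv(A',ab)$. Then $A$ contains both $R^+(a,b)$ and $R^+(b,a)$, so $\chi$ already holds in $A$.

A core has two kinds of requirements. Its guards need witnesses for the rule heads, and its distinguished facts need paths.

**Definition 3.5.** A set $\mathcal S$ of mosaics *supports* a mosaic $(K,A)$ if the following two conditions hold.

**(S1)** For each rule $\alpha\to\theta$ of $\Gamma$ and each tuple $\vec a$ with $K\models\alpha(\vec a)$, there are $(K',A')\in\mathcal S$ and a tuple $\vec a'$ of $K'$ such that $(A,\vec a)\equiv(A',\vec a')$ and $K'\models\theta(\vec a')$.

**(S2)** For each fact $R^+(a,b)$ of $K$, the triple $(A,a,b)$ is *$R$-connected*.

Here $R$-connectedness is the least property satisfying the following clause. A triple $(A,a,b)$ is $R$-connected if there are $(K',A')\in\mathcal S$ and elements $a',b',c'$ of $K'$ such that:

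- $(A,ab)\equiv(A',a'b')$;
- $R(a',c')$ is a fact of $K'$; and
- either $c'=b'$, or $(A',c',b')$ is $R$-connected.

We call $\mathcal S$ *self-supporting* if it supports each of its members.

**Proposition 3.6.** *The following are equivalent.*

1. *Some exact $M\supseteq\mathcal F_0$ satisfies $\Gamma\wedge\neg\chi$.*
2. *Some self-supporting set of small mosaics supports a mosaic $(\mathcal F_0,A_0)$ with $A_0\not\models\chi$.*

We prove this in Section 3.2, after deriving the theorem from it.

*Proof of Theorem 3.1.* List all small mosaics up to isomorphism. As long as some mosaic is not supported by the current list, delete it. The final list $\mathcal S_{\max}$ is self-supporting.

Support is invariant under isomorphism and monotone in $\mathcal S$. So no copy of a member of a self-supporting set of small mosaics is ever deleted. By Propositions 2.1 and 3.6, $\mathsf{QAtc}(\mathcal F_0,\Sigma,Q)$ therefore fails iff
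$$\mathcal S_{\max}\text{ supports some mosaic }(\mathcal F_0,A_0)\text{ with }A_0\not\models\chi.\tag{$*$}$$
We check $(*)$ by trying all $A_0$.

For the running time, a structure of size $m$ has at most $nm^2$ distinguished facts, so it can be written with polynomially many bits in $m$ and $n$. Both $s(3n)$ and $s(|\mathcal F_0|)$ are singly exponential in the input. Hence there are doubly exponentially many small mosaics and candidates for $A_0$.

On structures of size at most $m$, we can check $\equiv$, the rule heads, and $\chi$ by trying all tests and assignments. This takes time polynomial in $t$ and $(m+2)^n$. Condition (S1) is then a direct search, and (S2) is reachability in a graph of triples. So one support check takes time polynomial in $|\mathcal S|$, $t$, and $(m+2)^n$. The total time is doubly exponential. ∎

### 3.2 Mosaics and Models (Proof of Proposition 3.6)

#### 3.2.1 Gluing Lemma

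**Lemma 3.7** (Gluing Lemma). *Let $A$ and $B$ be closed structures whose common elements are exactly those of a tuple $\vec c$, and suppose that $(A,\vec c)\equiv(B,\vec c)$. Then $D=\mathrm{cl}(A\cup B)$ satisfies $A\preceq D$ and $B\preceq D$.*

*Proof.* By symmetry, it suffices to show $A\preceq D$. Tests true in $A$ remain true in $D$. For the converse, let $g$ be a match in $D$ of a test $q$, sending the free variables to a tuple $\vec a$ of $A$. We will move this match into $A$.

Let $C$ be the set of elements of $\vec c$, and let $X$ be the set of values of $g$ outside $A$. Then $|X|\le n$, and every value of $g$ that lies in $B$ lies in $C\cup X$. Let $P\subseteq B$ be the structure on $C\cup X$ whose facts are:

- the base facts of $B$ used by $g$, of which there are at most $n$; and
- *all* distinguished facts of $B$ between elements of $C\cup X$.

We claim that $g$ is a match in $\mathrm{cl}(A\cup P)$. Each base fact used by $g$ belongs to $A$ or to $B$, and hence to $A\cup P$. Now let $R^+(u,v)$ be a fact used by $g$. Take a shortest nonempty path from $u$ to $v$ made of $R^+$-facts of $A$ and of $B$. Since $R^+$ is transitive in both structures, no two consecutive edges belong to the same structure. So every inner vertex belongs to both structures, that is, to $C$. As $u$ and $v$ are values of $g$, every edge of the path that belongs to $B$ has both ends in $C\cup X$, and is thus a fact of $P$. This proves the claim.

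Now read $P$ as a CQ, with free variables for $\vec c$ and quantified variables for $X$. This CQ is a test. It holds of $\vec c$ in $B$, and hence also in $A$. So there is a homomorphism $h:P\to A$ that fixes $C$ pointwise.

Extend $h$ by the identity on $A$. It is then a homomorphism from $A\cup P$ to $A$. Since $A$ is closed, it is also a homomorphism from $\mathrm{cl}(A\cup P)$ to $A$. Thus $h\circ g$ is a match of $q$ in $A$ that sends the free variables to $\vec a$. ∎

#### 3.2.2 From Mosaics to a Model

We prove that (2) implies (1). Let $\mathcal S$ and $(\mathcal F_0,A_0)$ be as in (2).

We build a finite or infinite chain of finite closed structures $D_0\preceq D_1\preceq\cdots$, together with a list of *placed* mosaics. Each placed mosaic is a copy of $(\mathcal F_0,A_0)$ or of a member of $\mathcal S$, and so is supported by $\mathcal S$. We maintain the invariant
$$A\preceq D_j\quad\text{for every mosaic }(K,A)\text{ placed by stage }j.$$
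Initially $D_0=A_0$, and only $(\mathcal F_0,A_0)$ is placed.

*Attaching a mosaic.* Suppose that $(K,A)$ is placed, that $(K',A')\in\mathcal S$, and that $(A,\vec a)\equiv(A',\vec a')$ for tuples $\vec a$ of $K$ and $\vec a'$ of $K'$. Equalities are tests, so $\vec a$ and $\vec a'$ have the same pattern of repetitions. We can therefore rename the elements of $(K',A')$ so that $\vec a'$ becomes $\vec a$ and all other elements are fresh. By the invariant,
$$(D_j,\vec a)\equiv(A,\vec a)\equiv(A',\vec a).$$
Set $D_{j+1}=\mathrm{cl}(D_j\cup A')$ and place the renamed mosaic. The Gluing Lemma gives $D_j\preceq D_{j+1}$ and $A'\preceq D_{j+1}$. Since $\preceq$ is transitive, the invariant is preserved. We call this step *attaching $(K',A')$ along $\vec a$*.

*Meeting the requirements.* We process the placed mosaics in order of placement. To process $(K,A)$, we do two things.

- For each rule $\alpha\to\theta$ and each $\vec a$ with $K\models\alpha(\vec a)$, attach along $\vec a$ the mosaic given by (S1). Its core satisfies $\theta(\vec a)$.
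- For each fact $R^+(a,b)$ of $K$, follow a finite derivation showing that $(A,a,b)$ is $R$-connected. Attach its first mosaic along $ab$, which supplies a core fact $R(a,c)$. If $c\ne b$, attach the next mosaic along $cb$, and so on. When the derivation ends, the new cores contain an $R$-path from $a$ to $b$.

Processing one mosaic takes finitely many steps, so every placed mosaic is eventually processed.

Let $K_\infty$ be the union of all placed cores, and let $M=\mathrm{cl}(K_\infty)$. Then $M\supseteq\mathcal F_0$, and three properties remain to be checked.

*$M$ is exact.* For each fact $R^+(a,b)$ of $K_\infty$, we have put an $R$-path from $a$ to $b$ in $K_\infty$. So the transitive closure of $R\cup R^+$ in $K_\infty$ equals that of $R$.

*$M$ satisfies $\Gamma$.* Let $\alpha\to\theta$ be a rule with $M\models\alpha(\vec a)$. Every element and every base fact of $M$ comes from a placed core. As $\alpha$ is a base-guard, $\alpha(\vec a)$ therefore holds in a single placed core. (This is the one step that would fail for a distinguished guard.) When that mosaic was processed, we attached a core satisfying $\theta(\vec a)$. Since $\theta$ is positive, $M\models\theta(\vec a)$.

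*$M$ violates $\chi$.* The union of the $D_j$ is closed and contains $K_\infty$, so it contains $M$. Suppose that $M\models\chi$. Then one of the tests whose disjunction is $\chi$ has a match in $M$. This match is finite, so it lies in some $D_j$. But $A_0\preceq D_j$, so $A_0\models\chi$, a contradiction.

#### 3.2.3 From a Model to Mosaics

We prove that (1) implies (2). Let $M$ be as in (1). Call a mosaic $(K,A)$ *faithful* if $A\subseteq M$ and $(A,\vec a)\equiv(M,\vec a)$ for every tuple $\vec a$ of $K$.

Every finite $K\subseteq M$ is the core of a faithful mosaic. To build $A$, start from $K$. For each tuple of $K$ and each test that it satisfies in $M$, add the elements and base facts of one match. There are at most $t(|K|+1)^n$ such matches, and each adds at most $2n$ to the size, so $|A|\le s(|K|)$. Finally, add all distinguished facts of $M$ between the chosen elements. The result is closed, lies in $M$, and contains all the chosen matches, so $(K,A)$ is faithful.

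Let $\mathcal S$ be the set of small faithful mosaics. We show that $\mathcal S$ supports every faithful mosaic $(K,A)$.

For (S1), suppose that $K\models\alpha(\vec a)$. Then $M\models\alpha(\vec a)$, so $M\models\theta(\vec a)$. Hence one of the tests whose disjunction is $\theta$ has a match at $\vec a$ in $M$. Let $K'$ consist of $\vec a$ and the elements and facts of this match. Then $|K'|\le3n$ and $K'\models\theta(\vec a)$. A faithful mosaic $(K',A')$ belongs to $\mathcal S$ and satisfies $(A,\vec a)\equiv(M,\vec a)\equiv(A',\vec a)$, as required.

For (S2), since $M$ is exact, it suffices to prove the following: if $(K,A)$ is faithful, $a$ and $b$ lie in $K$, and $M$ has a nonempty $R$-path from $a$ to $b$, then $(A,a,b)$ is $R$-connected. We use induction on the length of the path. Let $R(a,c)$ be its first edge, and let $K'$ have the elements $a,b,c$ and this one fact. Then $|K'|\le4\le3n$, so a faithful mosaic $(K',A')$ belongs to $\mathcal S$. It satisfies $(A,ab)\equiv(M,ab)\equiv(A',ab)$. Either $c=b$, or $(A',c,b)$ is $R$-connected by the induction hypothesis. In both cases $(A,a,b)$ is $R$-connected.

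Thus $\mathcal S$ is self-supporting and supports a faithful mosaic $(\mathcal F_0,A_0)$. Since $A_0\subseteq M$ and $\chi$ is positive, $A_0\not\models\chi$. This completes the proof of Proposition 3.6, and hence of Theorem 3.1. ∎

### 3.3 Consequences for QAtr

As Amarilli et al. (2018) observe, $\mathsf{QAtr}$ reduces to $\mathsf{QAtc}$ by declaring each distinguished relation to be the transitive closure of a fresh base relation. This is correct because a transitive closure is transitive, and a transitive relation is its own transitive closure.

**Corollary 3.8.** *For $\mathsf{BaseGNF}$ constraints and UCQs, $\mathsf{QAtr}$ is in 2EXPTIME.*

### 3.4 Data Complexity

The bound for fixed constraints and query follows from the same algorithm.

**Corollary 3.9** (Amarilli et al., 2018). *For fixed $\Sigma$ in $\mathsf{BaseGNF}$ and a fixed UCQ $Q$, over a fixed signature, $\mathsf{QAtc}$ and $\mathsf{QAtr}$ are in coNP.*

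*Proof.* By Section 3.3, it suffices to treat $\mathsf{QAtc}$. Now $n$, $t$, and $\mathcal S_{\max}$ are fixed, and $s(|\mathcal F_0|)$ is polynomial in $|\mathcal F_0|$. To certify that entailment fails, guess $A_0$ and check $(*)$ in polynomial time. ∎

## 4. Decidability Results for Linear Orders

We now turn to linear orders. Transitive closure lets us state that a relation is acyclic, and for base-covered inputs this gives a direct reduction.

**Theorem 4.1** (Amarilli et al., 2018, Section 4). *For $\mathsf{BaseCovGNF}$ constraints $\Sigma$ and base-covered UCQs $Q$, the problem $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$ is in 2EXPTIME, and in coNP in data complexity.*

*Proof.* Treat each order symbol $<$ as a base relation, with a new distinguished relation $<^+$ as its transitive closure. Obtain $\Sigma'$ from $\Sigma$ by adding the following sentences, for each order symbol $<$, each original base relation $S$, and each pair of positions $i,j$ of $S$:
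$$\neg\exists x\;(x<^+x),\qquad\qquad\neg\exists\vec z\,\big(S(\vec z)\wedge\neg(z_i=z_j\vee z_i<z_j\vee z_j<z_i)\big).$$
Then $\Sigma'$ is in $\mathsf{BaseGNF}$, is computable in polynomial time, and does not depend on $\mathcal F_0$. By Theorem 3.1 and Corollary 3.9, it suffices to show that $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$ holds iff $\mathsf{QAtc}(\mathcal F_0,\Sigma',Q)$ holds.

A counterexample for the first problem becomes one for the second when we interpret each $<^+$ as $<$.

Conversely, let $M$ be an exact counterexample for the second problem. Each $<^+$ is a strict partial order in $M$. Every strict partial order is contained in a strict linear order on the same set (Szpilrajn, 1930). Let $M'$ be obtained by replacing each $<$ with such an extension of $<^+$, and dropping $<^+$. The orders only grow, so $M'\supseteq\mathcal F_0$. We must show that $M'\models\Sigma\wedge\neg Q$.

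By coveredness, we can copy guards so that every negative occurrence of an order atom in $\Sigma\wedge\neg Q$ lies in a subformula $\beta\wedge x<y$, where $\beta$ is an original base-guard containing $x$ and $y$. For instance, $\beta\wedge\neg(x<y)$ becomes $\beta\wedge\neg(\beta\wedge x<y)$.

Each such subformula has the same satisfying assignments in $M$ and $M'$. One inclusion holds because $<$ only grows. For the other, suppose that the subformula holds in $M'$ with $x\mapsto a$ and $y\mapsto b$. Then $a\ne b$, so $\beta$ is not an equality, and $a$ and $b$ occur together in a fact of an original base relation. By the added sentences, $M$ satisfies $a<b$ or $b<a$. The latter would persist in $M'$ and contradict $a<b$ there. So $a<b$ holds in $M$.

All remaining occurrences of order atoms are positive, and the elements and the original base relations are unchanged. Hence $\Sigma\wedge\neg Q$ remains true in $M'$. ∎

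## 5. Conclusion

We have derived the 2EXPTIME and coNP bounds for base-guarded query answering with transitive closure from one gluing lemma and an elimination procedure. The proof separates the two halves of the meaning of transitive closure. Contexts ensure that the transitive facts forced by paths create no forbidden match. A reachability check ensures that every asserted transitive fact receives a path. The bounds for transitive relations and for base-covered linear orders follow by short reductions.

The models that we build are in general infinite, so the argument does not address entailment over finite structures. We also leave open whether it extends to the nested transitive closure operators of Figueira et al. (2026).
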